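# What the randomised block-coordinate Frank-Wolfe algorithm can learn on non-product sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomised block-coordinate Frank-Wolfe algorithm of Li et al. masks random coordinates of the gradient and then minimises the remaining linear function over the whole constraint set, which need not be a product. We ask against which decisions this scheme has sublinear regret on a general compact convex set in $\mathbb R^d$. If the agents share one mask and the set is locally anti-blocking, these decisions form exactly a translate of the Minkowski average of its coordinate projections. The regret for smooth strongly convex losses is then $O(T^{2/3})$, independently of the sampling rate and the dimension. On every other set, for all but at most $d-2$ sampling rates, an oblivious adversary forces linear regret against every fixed decision, including the worst one. With independent masks, the same failure occurs on every set other than a box even if all agents have identical losses. If their losses may differ, it occurs on boxes too.

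## 1 Introduction

The Frank-Wolfe method [2] replaces projections by calls to a linear minimisation oracle. Its online version [3] attains regret $O(T^{2/3})$ for strongly convex losses [4, 5], and it has been extended to networks of agents [6, 7].

In high dimension it is attractive to compute only some coordinates of each gradient. Block-coordinate Frank-Wolfe methods do so when the constraint set is a product [8, 9]. On other sets, existing methods add a further ingredient. Kerdreux et al. [10] subsample the atoms and choose the step adaptively. Poirion et al. [11] minimise over random sections of a strongly convex set. Gradient sketching [12] stores old partial derivatives, and Wai et al. [13] let the sample grow with time.

Li et al. [1] propose something simpler. Each agent multiplies its gradient by a fresh Bernoulli mask of fixed rate, and the aggregated vector goes to the ordinary oracle of an arbitrary convex set. They state a sublinear regret bound when the optimum is an interior point. However, such an oracle also moves coordinates whose derivatives it has not seen. This raises a question that does not arise in the methods above: **on which sets can a masked oracle learn anything, and what does it learn?**

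The main contributions are as follows:

- For a shared mask on a locally anti-blocking set, we determine exactly which decisions are learned. They form a proper subset, so an interior optimum is not sufficient. Against this subset, the regret has the full-gradient order of [4, 5] at every sampling rate.
- We show that, apart from finitely many sampling rates, no other set allows even one decision to be learned.
- For independent masks, we show that only boxes remain when the agents have common losses, and that no set remains otherwise.

Several ideas are borrowed. That Frank-Wolfe steps over random sets optimise over their Minkowski average is known in opportunistic scheduling [14, 15]. Our upper bound uses the induction scheme of [3]. Additive perturbations always make the mean oracle answer a gradient field [16, 17], and the link between path dependence and guaranteed losses is familiar from market making [18]. Dropout on each round's losses separately, which is a different operation, is known to work for expert advice [19]. The main new step here is to determine when masking produces a gradient field.

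Section 2 gives the preliminaries and Section 3 describes the algorithm. Section 4 states the assumptions and results, which are proved in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The set $\mathcal M\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. We write $\sigma(g)=\min_{x\in\mathcal M}\langle g,x\rangle$. For $S\subseteq[d]$, the vector $g_S$ agrees with $g$ on $S$ and is zero elsewhere. These vectors form the subspace $\mathbb R^S$, and $\mathcal M_S=\{x_S:x\in\mathcal M\}$. Sums of sets are Minkowski sums. A box is a product of intervals. Derivatives of non-smooth functions are taken in the sense of distributions.

### 2.2 Masks

A mask of rate $p$ is a diagonal matrix $W$ with independent Bernoulli($p$) diagonal entries. Its support equals $S$ with probability $\pi_S=p^{|S|}(1-p)^{d-|S|}$. The *mean projection* of $\mathcal M$ is

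$$\mathcal S_p=\sum_{S\subseteq[d]}\pi_S\,\mathcal M_S,\qquad\text{and}\qquad \sigma_p(g):=\min_{x\in\mathcal S_p}\langle g,x\rangle=\mathbb E[\sigma(Wg)].\tag{1}$$

### 2.3 Regret

Agent $i\in[n]$ has loss $f_{t,i}$ in round $t$, and $f_t=\frac1n\sum_if_{t,i}$. The losses are *common* if $f_{t,i}$ does not depend on $i$. The regret of the decisions $x(t)$ against $y\in\mathcal M$ is

$$R_T(y)=\sum_{t=1}^T\big(\mathbb E[f_t(x(t))]-f_t(y)\big).$$

### 2.4 Definitions

**Definition 1:** The set $\mathcal M$ is *locally anti-blocking about* $o\in\mathbb R^d$ if replacing any coordinate $x_a$ of any $x\in\mathcal M$ by $o_a$ gives a point of $\mathcal M$. It is *locally anti-blocking* if this holds for some $o$.

Up to translation, this is the class studied in [20]. It contains boxes, $\ell_q$ balls and down-closed sets such as matching polytopes.

**Definition 2:** The set $\mathcal M$ is *tie-free* if, for every non-empty $S$, almost every $g\in\mathbb R^S$ has a unique minimiser over $\mathcal M$. It is *flat* if it lies in a hyperplane but no coordinate is constant on it.

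Strictly convex sets are tie-free, and the probability simplex is flat.

## 3 Problem description and algorithm

Let $F_{t,i}=\frac1t\sum_{s\le t}f_{s,i}$ and $F_t=\frac1n\sum_iF_{t,i}$. The consensus and aggregation steps of [1] are designed to track the network average of the masked gradients. To isolate the effect of the masks, we take these steps to be exact, as on a complete graph with uniform weights. All agents then hold the same decision.

**Algorithm 1.** Start from $x(1)\in\mathcal M$. In round $t$, play $x(t)$, draw the masks $W_i(t)$, and set

$$G(t)=\frac1n\sum_{i=1}^nW_i(t)\nabla F_{t,i}(x(t)),\qquad x(t+1)=x(t)+\gamma_t\big(u(G(t))-x(t)\big).\tag{2}$$

Here $u(g)\in\arg\min_{x\in\mathcal M}\langle g,x\rangle$ is the answer of the oracle.

Suppose that $\mathcal M$ is locally anti-blocking about $o$. The oracle is *anchored* if $u_a(g)=o_a$ whenever $g_a=0$. Any oracle can be anchored by resetting these coordinates, since this preserves feasibility and optimality.

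## 4 Assumptions and results

**Assumption 1:** The losses are fixed in advance. Each $f_{t,i}$ is $\mu$-strongly convex, $\beta$-smooth and $L$-Lipschitz on $\mathcal M$, with $\mu>0$.

**Assumption 2:** The masks are independent across rounds. They are either *shared*, meaning that all agents use one mask of rate $p\in(0,1)$, or *independent* across $n\ge2$ agents, with rates $p_i\in(0,1)$. The shared case includes $n=1$.

**Assumption 3:** The map $u$ is Borel and $u(sg)=u(g)$ for $s>0$. Its restriction to each $\mathbb R^S$ is continuous at almost every point of $\mathbb R^S$.

The continuity condition is automatic for tie-free sets and for anchored oracles. It also holds for a polytope whose ties are broken by a fixed order of the vertices.

**Assumption 4:** The steps $\gamma_t\in(0,1]$ are deterministic, and $t\gamma_t\to\lambda\in(0,\infty]$.

This covers $\gamma_t=2/(t+2)$ and $\gamma_t=t^{-\nu}$ with $0\le\nu\le1$.

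We say that Algorithm 1 *learns* $y$ if $R_T(y)\le o(T)$ uniformly over the losses, for each fixed $\mu,\beta,L$. We call it *exploitable* if there are $\mu,\beta,L,c>0$ such that, for every large $T$, some sequence of losses gives

$$R_T(y)\ge cT\qquad\text{for all }y\in\mathcal M.\tag{3}$$

An exploitable algorithm is therefore beaten even by the worst fixed decision. Assumptions 1–4 hold in all three theorems.

**Theorem 1:** Let the mask be shared and let $\mathcal M$ be locally anti-blocking about $o$. Use an anchored oracle and $x(1)=o$, and put $\mathcal K=(1-p)o+\mathcal S_p$.

(i) If $\gamma_t=t^{-2/3}$, then every $y\in\mathcal K$ satisfies

$$R_T(y)\le\tfrac34\max\{\beta D^2,\,8L^2/\mu\}\,T^{2/3}.$$

(ii) If $f_t=f$ for all $t$ and $\gamma_t=2/(t+2)$, then the minimiser $y^*$ of $f$ over $\mathcal K$ satisfies

$$\mathbb E\|x(t)-y^*\|^2\le\frac{4\max\{LD,\beta D^2\}}{\mu(t+1)}.$$

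(iii) If $y\in\mathcal M\setminus\mathcal K$, then the fixed loss $\frac12\|x-y\|^2$ gives $R_T(y)\ge\frac T2\operatorname{dist}(y,\mathcal K)^2$.

(iv) No map $u:\mathbb R^d\to\mathcal M$ satisfying Assumption 3, whether or not it minimises, makes Algorithm 1 learn a set strictly containing $\mathcal K$.

Along each coordinate axis, the width of $\mathcal K$ is $p$ times that of $\mathcal M$. Hence (iii) applies to some interior points of every full-dimensional set of this kind. In particular, the regret bound of [1] cannot hold in its stated generality, even for one agent.

**Theorem 2:** Let the mask be shared and suppose that $\mathcal M$ is not locally anti-blocking. For every oracle, Algorithm 1 is exploitable by common losses for all but at most $d-2$ values of $p$. If $\mathcal M$ is tie-free or flat, there are no exceptional values.

**Theorem 3:** Let the masks be independent.

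(i) If $\mathcal M$ is not a box, then Algorithm 1 is exploitable by common losses, for every oracle and all rates.

(ii) If $\mathcal M$ is a box, the losses are common, the oracle is anchored and $x(1)=o$, then Theorem 1(i)–(iii) hold with $p=1-\prod_i(1-p_i)$.

(iii) If the losses may differ between agents, then Algorithm 1 is exploitable for every $\mathcal M$, every oracle and all rates.

## 5 Performance analysis

Let $\Theta$ be either $\mathbb R^{nd}$ or its diagonal $\{(g,\dots,g)\}$. We identify the diagonal with $\mathbb R^d$; it corresponds to common losses. We give $\Theta$ the norm $\max_i\|\theta_i\|$ and define

$$\bar\theta=\frac1n\sum_i\theta_i,\qquad V(\theta)=\mathbb E\Big[u\Big(\sum_iW_i\theta_i\Big)\Big]\in\mathcal M.$$

The mean answer $V$ is invariant under positive scaling. For fixed masks, $\theta\mapsto\sum_iW_i\theta_i$ maps $\Theta$ linearly onto some $\mathbb R^S$. By Assumption 3, $V$ is therefore continuous almost everywhere on $\Theta$. The optimality of $u$ also gives

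$$\langle g-g',u(g)-u(g')\rangle\le0,\tag{4}$$

so $u_a(g)$ is non-increasing in $g_a$.

The first lemma separates the sampled and the unsampled coordinates of the answer.

**Lemma 1:** Let the mask be shared and let $\Theta$ be the diagonal. Then $V=v+w$, where $v(g)$ minimises $\langle g,\cdot\rangle$ over $\mathcal S_p$ and

$$w_a(g)=\sum_{S\not\ni a}\pi_S\,u_a(g_S).\tag{5}$$

If $\partial_bV_a=\partial_aV_b$ for all $a,b$, then $w$ is constant almost everywhere.

*Proof:* Put $v(g)=\mathbb E[Wu(Wg)]$ and $w(g)=\mathbb E[(I-W)u(Wg)]$. Then (5) holds, $v(g)\in\mathcal S_p$ and $\langle g,v(g)\rangle=\sigma_p(g)$. In particular, $v=\nabla\sigma_p$ almost everywhere.

The hypothesis now gives $\partial_bw_a=\partial_aw_b$. By (5), $w_b$ does not depend on $g_b$. Therefore

$$\partial_b^2w_a=\partial_a\partial_bw_b=0\qquad\text{for all }a,b.$$

Every mollification of $w_a$ is thus bounded and affine in each variable, hence constant. □

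The next lemma turns circulation of the mean answer into regret.

**Lemma 2:** Suppose that Algorithm 1 is not exploitable, where only common losses are allowed if $\Theta$ is the diagonal. Then the one-form $\omega=\langle V(\theta),d\bar\theta\rangle$ is closed on $\Theta$. On the diagonal, this means that $\partial_bV_a=\partial_aV_b$ for all $a,b$.

*Proof:* Let $\Gamma:[0,1]\to\Theta$ be continuous and piecewise linear, with $\Gamma(0)=\Gamma(1)=0$. Fix $z\in\mathcal M$ and set

$$f_{t,i}(x)=T\Big\langle\Gamma_i\big(\tfrac tT\big)-\Gamma_i\big(\tfrac{t-1}T\big),x\Big\rangle+\frac\mu2\|x-z\|^2.$$

These losses satisfy Assumption 1 with constants independent of $T$. Their linear parts sum to zero over time. With $X_T(s)=\mathbb E[x(\lceil sT\rceil)]$, every $y\in\mathcal M$ therefore satisfies

$$\frac{R_T(y)}T\ge\int_0^1\langle\bar\Gamma'(s),X_T(s)\rangle\,ds-\frac{\mu D^2}2.\tag{6}$$

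We use two facts to evaluate $X_T$.

(a) We have $\nabla F_{t,i}(x)=\frac Tt\Gamma_i(t/T)+\mu(x-z)$. Hence the conditional mean of $u(G(t))$ given the past is the value of $V$ at a point of $\Theta$ within $\mu D$ of $\Gamma(t/T)$.

(b) For $0<r<s$, the point $x(\lceil sT\rceil)$ is a convex combination of $x(\lceil rT\rceil)$ and the intervening oracle answers. The weights are deterministic. The weight of $x(\lceil rT\rceil)$ tends to $(r/s)^\lambda$, which is zero if $\lambda=\infty$.

*Case $\lambda=\infty$.* Suppose that $\omega$ is not closed. Some mollification of $\omega$ then has a non-zero integral around a triangle. So $\omega$ itself has a non-zero integral around a set of translates of positive measure. By Fubini's theorem, we can choose such a translate so that $V$ is continuous at almost every point of its boundary and at a vertex $\theta^0$. By scale invariance, $V$ is also continuous at every point of the segment $(0,\theta^0]$.

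Let $\Gamma$ run from $0$ to $\theta^0$, around the triangle, and back to $0$. Orient it so that $\kappa=\int_\Gamma\omega>0$. Let $\delta_\mu(s)$ be the diameter of the image under $V$ of the open ball with centre $\Gamma(s)$ and radius $2\mu D$. Facts (a) and (b), with $r$ close to $s$, give

$$\limsup_{T\to\infty}\|X_T(s)-V(\Gamma(s))\|\le\delta_\mu(s)\qquad(0<s\le1).$$

By Fatou's lemma, the right side of (6) has lower limit at least

$$\kappa-\int_0^1\|\bar\Gamma'(s)\|\,\delta_\mu(s)\,ds-\frac{\mu D^2}2.$$

We have $\delta_\mu\le D$, and $\delta_\mu(s)\to0$ for almost every $s$ as $\mu\to0$. The lower limit thus exceeds $\kappa/2$ for a small fixed $\mu$. This gives (3), a contradiction.

*Case $\lambda<\infty$.* We show that the algorithm is always exploitable by common losses, so we work on the diagonal. By (4), each $V_a$ is non-increasing in $g_a$. If $x_a$ is not constant on $\mathcal M$, then $V_a$ drops at $g_a=0$, because $a$ is the only sampled coordinate with positive probability. For independent standard Gaussian vectors $g,g'$, it follows that

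$$\mathbb E\langle g',V(g)-V(g')\rangle=-\sum_a\mathbb E[g'_aV_a(g')]>0.$$

Fix continuity points $g,g'$ of $V$ with $\kappa=\langle g',V(g)-V(g')\rangle>0$. Let $\Gamma$ move linearly from $0$ to $g$ on $[0,\frac12]$, and to $g'$ on $[\frac12,\frac12+\varepsilon]$. It then rests until time $1-\varepsilon$ and returns to $0$.

Let $T\to\infty$, then $\mu\to0$, then $\varepsilon\to0$. By (a) and (b), $X_T$ tends to $V(g)$ during the first two moves. During the last move it tends to $2^{-\lambda}V(g)+(1-2^{-\lambda})V(g')$. The right side of (6) therefore tends to $(1-2^{-\lambda})\kappa>0$. This gives (3) for small fixed $\varepsilon$ and $\mu$. □

We now prove the theorems.

**Proof of Theorem 1:** We have $\mathcal K=\sum_S\pi_S(o_{S^c}+\mathcal M_S)$, so $o\in\mathcal K\subseteq\mathcal M$. For an anchored oracle, (5) gives $w\equiv(1-p)o$. By Lemma 1, $V(g)$ minimises $\langle g,\cdot\rangle$ over $\mathcal K$ for every $g$. Induction in (2) then yields

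$$\mathbb E[x(t)]\in\mathcal K\qquad\text{for all }t.\tag{7}$$

Part (iii) follows from (7) and Jensen's inequality.

Let $y(t)$ minimise $F_t$ over $\mathcal K$, and put $\Psi(t)=\mathbb E[F_t(x(t))]-F_t(y(t))$. The iterate itself may lie outside $\mathcal K$. However, $y(t)$ is deterministic, so (7) gives $\mathbb E\langle\nabla F_t(y(t)),x(t)-y(t)\rangle\ge0$. Strong convexity now implies

$$\Psi(t)\ge\frac\mu2\,\mathbb E\|x(t)-y(t)\|^2.\tag{8}$$

With $A=\max\{\beta D^2,8L^2/\mu\}$, we obtain

$$\mathbb E[f_t(x(t))]-f_t(y(t))\le L\sqrt{2\Psi(t)/\mu}\le\tfrac12\sqrt{A\Psi(t)}.\tag{9}$$

For $g=\nabla F_t(x(t))$, we have

$$\langle g,V(g)-x(t)\rangle\le\langle g,y(t)-x(t)\rangle\le F_t(y(t))-F_t(x(t)).$$

Smoothness therefore gives

$$\mathbb E[F_t(x(t+1))]-F_t(y(t))\le(1-\gamma_t)\Psi(t)+\tfrac12\beta D^2\gamma_t^2.\tag{10}$$

In the setting of (ii), the left side of (10) is $\Psi(t+1)$. Since $\Psi(1)\le LD$, induction gives $\Psi(t)\le2\max\{LD,\beta D^2\}/(t+1)$. Part (ii) follows from (8).

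For (i), we show that $\Psi(t)\le At^{-2/3}$. At $t=1$, (9) gives $\Psi(1)\le A/4$. Assume the bound at time $t$. Using $(t+1)F_{t+1}=tF_t+f_{t+1}$, the inequality $F_t(y(t+1))\ge F_t(y(t))$, (9) and (10), we get

$$(t+1)\Psi(t+1)-\tfrac12\sqrt{A\Psi(t+1)}\le A\big(t^{1/3}-\tfrac12t^{-1/3}\big).$$

Suppose that $\Psi(t+1)=\rho A(t+1)^{-2/3}$ with $\rho>1$. The left side is then at least $\rho A\big((t+1)^{1/3}-\frac12(t+1)^{-1/3}\big)$, which exceeds the right side. This completes the induction.

The be-the-leader inequality [21] states that $\sum_{t\le T}f_t(y(t))\le\sum_{t\le T}f_t(y)$ for all $y\in\mathcal K$. Together with (9), it gives

$$R_T(y)\le\frac A2\sum_{t\le T}t^{-1/3}\le\frac34AT^{2/3}.$$

For (iv), let $u$ be any such map, with mean answer $V$, and suppose that it learns $y$. Let $g$ be a continuity point of $V$, and use the fixed loss $\langle g,x\rangle+\frac\mu2\|x-y\|^2$. Since $\sum_t\gamma_t=\infty$, the mean $\mathbb E[x(t)]$ tends to $V(g)$ as $t\to\infty$ and then $\mu\to0$. Hence $\langle g,V(g)\rangle\le\langle g,y\rangle$.

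Now let $g$ be standard Gaussian. Given $W$, the vector $(I-W)g$ is centred and independent of $Wg$. Therefore

$$\mathbb E\langle g,V(g)\rangle=\mathbb E\langle Wg,u(Wg)\rangle\ge\mathbb E[\sigma_p(g)]=\mathbb E\min_{x\in\mathcal K}\langle g,x\rangle.$$

If $\mathcal K\cup\{y\}$ were learned for some $y\notin\mathcal K$, the left side would be at most $\mathbb E\min_{x\in\mathcal K\cup\{y\}}\langle g,x\rangle$. By strict separation, this is smaller than the right side, a contradiction. □

**Proof of Theorem 2:** By Lemmas 1 and 2, it suffices to show that $w$ is not constant. Throughout this proof, "constant" means constant almost everywhere.

We first claim that $u_a(g_{[d]\setminus\{a\}})$ is non-constant for some $a$. Otherwise, call its value $o_a$. For almost every $g$ with $g_a=0$, the minimum of $\langle g,\cdot\rangle$ over $\mathcal M$ is then attained on the section $\mathcal M\cap\{x_a=o_a\}$. By continuity of support functions, this holds for all such $g$. Thus $\mathcal M$ and the section have the same projection along $e_a$. Replacing $x_a$ by $o_a$ therefore preserves $\mathcal M$ for every $a$, contrary to the hypothesis.

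Fix such an $a$ and put $\rho=p/(1-p)$. In the vector space of bounded functions modulo constants, (5) becomes

$$\frac{w_a}{\rho(1-p)^d}=\sum_{k=1}^{d-1}\rho^{k-1}\sum_{|S|=k,\ a\notin S}u_a(g_S).$$

This is a polynomial in $\rho$ of degree $d-2$, since its leading coefficient is non-zero by the claim. It therefore vanishes for at most $d-2$ values of $p$.

Next, let $\mathcal M$ be tie-free and suppose that $w_a$ is constant. Fix $S\not\ni a$, evaluate $w_a$ at $g_S/m+g_{S^c}$, and let the integer $m$ tend to infinity. The terms of (5) indexed by $B\subseteq S$ do not change. For almost every $g$, each remaining term tends to $\pi_Bu_a(g_{B\setminus S})$, because $g_{B\setminus S}$ has a unique minimiser. These limits depend only on $g_{S^c}$. Hence $\sum_{B\subseteq S}\pi_Bu_a(g_B)$, which depends only on $g_S$, is constant. By induction on $|S|$, each $u_a(g_S)$ is constant. For $S=[d]\setminus\{a\}$, this contradicts the claim.

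Finally, let $\mathcal M$ be flat and suppose that $w=c$ almost everywhere. Then $c+v(g)=V(g)\in\mathcal M$ for almost every $g$. These points $v(g)$ minimise a dense family of linear functions over $\mathcal S_p$, so their closed convex hull is $\mathcal S_p$. Thus $c+\mathcal S_p\subseteq\mathcal M$. However, the terms of (1) with $|S|=1$ sum to a full-dimensional box, whereas $\mathcal M$ lies in a hyperplane. This is a contradiction. □

**Proof of Theorem 3:** Write $N=\sum_iW_i=\operatorname{diag}(N_1,\dots,N_d)$. The $N_c$ are independent and identically distributed, and they take each of the values $1$ and $2$ with positive probability. On the diagonal, $V(g)=\mathbb E[u(Ng)]$.

(i) Suppose that the algorithm is not exploitable by common losses. By Lemma 2, $\partial_bV_a=\partial_aV_b$ for all $a,b$.

Choose an inclusion-minimal $S$ such that $\mathcal M_S$ is not a box. Then $|S|\ge2$, and $\mathcal M_S$ misses a corner of its bounding box. After reflecting and translating the coordinates, we may assume that $\min_{x\in\mathcal M}x_c=0$ for $c\in S$ and that $0\notin\mathcal M_S$. By minimality, each $\mathcal M_{S\setminus\{c\}}$ is a box and contains $0$. Hence, on the orthant $Q=\{g\in\mathbb R^S:g\ge0\}$,

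$$0\le\sigma(g)\le D\min_{c\in S}g_c,\qquad\text{and }\ \sigma(g)>0\ \text{ if }\ \min_{c\in S}g_c>0.\tag{11}$$

Fix distinct $a,b\in S$, and apply $\partial_S=\prod_{c\in S}\partial_c$ to the identity $\partial_bV_a-\partial_aV_b=0$. This removes every realisation of $N$ in which $N_c=0$ for some $c\in S$. Let $H$ be the complementary event. The vector $Nu(Ng)$ is a supergradient of $g\mapsto\sigma(Ng)$. On $H$, we thus have $u_c(Ng)=N_c^{-1}\partial_c[\sigma(Ng)]$ almost everywhere, for $c\in S$. Therefore

$$\partial_a\partial_b\partial_S\psi=0,\qquad\text{where }\ \psi(g)=\mathbb E\big[(N_a^{-1}-N_b^{-1})\,\sigma(Ng);\,H\big].\tag{12}$$

We next show that $\psi=0$ on $Q$. Since $\psi$ is continuous, (12) holds everywhere with finite differences $\Delta_c$ in place of the derivatives $\partial_c$. By (11), $|\psi(g)|\le nD\min_{c\in S}g_c$ on $Q$. For each $c\in S\setminus\{a,b\}$, take the difference between $0$ and $g_c$. The terms at $0$ vanish, which leaves $\Delta_a^2\Delta_b^2\psi=0$ on $Q$.

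Thus $\Delta_b^2\psi$ is affine in $g_a\in[0,\infty)$. It is also bounded in $g_a$ and vanishes at $g_a=0$, so it is zero. The same argument in the variable $g_b$ gives $\psi=0$ on $Q$.

Now choose $\alpha_c>0$ for $c\in S$, with $\sum_c\alpha_c=1$ and $\alpha_a>\alpha_b$. For $s\in\mathbb R^S$, let $e^s\in Q$ have entries $e^{s_c}$, $c\in S$, and put

$$\varphi(s)=\sigma(e^s)\,e^{-\langle\alpha,s\rangle}.$$

This function is positive, and it is unchanged when a constant is added to all entries of $s$. By (11),

$$\varphi(s)\le D\exp\big(-(\min_c\alpha_c)(\max_cs_c-\min_cs_c)\big).$$

It therefore has a finite positive integral over $\mathbb R^S/\mathbb R\mathbf 1$. On $H$, we have

$$\sigma(Ne^s)\,e^{-\langle\alpha,s\rangle}=\varphi\big(s+(\log N_c)_{c\in S}\big)\prod_{c\in S}N_c^{\alpha_c}.$$

Integrate the identity $\psi(e^s)e^{-\langle\alpha,s\rangle}=0$ over this quotient. Translation invariance and the independence of the $N_c$ give

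$$\mathbb E\big[(N_a^{-1}-N_b^{-1})N_a^{\alpha_a}N_b^{\alpha_b};\ N_aN_b>0\big]=0.$$

Exchanging $N_a$ and $N_b$ shows that the left side equals

$$\tfrac12\,\mathbb E\big[(N_aN_b)^{\alpha_b}(N_a^{-1}-N_b^{-1})(N_a^{\alpha_a-\alpha_b}-N_b^{\alpha_a-\alpha_b});\ N_aN_b>0\big].$$

The integrand is non-positive, and it is negative when $(N_a,N_b)=(1,2)$. This contradiction proves (i).

(ii) On a box, an anchored oracle depends only on the signs of its input. Hence $u(Ng)=u(Wg)$, where $W=\operatorname{diag}(\mathbf 1\{N_c>0\})$ is a mask of rate $1-\prod_i(1-p_i)$. Theorem 1 applies.

(iii) Suppose that the algorithm is not exploitable, and take $\Theta=\mathbb R^{nd}$. Extend $\bar\theta$ to linear coordinates $(\bar\theta,\eta)$. The form $\omega$ is closed by Lemma 2 and has no $d\eta$ component. Hence $\partial V/\partial\eta=0$, so $V(\theta)=U(\bar\theta)$ almost everywhere for some bounded $U$.

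Let $x_a$ be non-constant on $\mathcal M$. Take $\theta$ with $0<\theta_{1,a}<1$, and lower this entry by one. By (4), $u_a$ does not decrease for any realisation of the masks. With positive probability, this entry is the only one sampled by any agent. In that event $u_a$ moves from $\min_{\mathcal M}x_a$ to $\max_{\mathcal M}x_a$. So $V_a$ increases by at least a fixed $\delta>0$.

Since $n\ge2$, the map $\theta\mapsto\bar\theta$ sends the open slab $\{0<\theta_{1,a}<1\}$ onto $\mathbb R^d$. Therefore $U_a(g-e_a/n)\ge U_a(g)+\delta$ for almost every $g$. Iterating this inequality contradicts the boundedness of $U$. □

**Remark 1:** On a box, the usual block-coordinate method [8] leaves the unsampled coordinates at their current values. This tie-breaking rule depends on the history, and it reaches the true optimum. No such rule can reach every optimum on a set that is not a box.

To see this, normalise a missing corner so that $0\notin\mathcal M$ and $\min_{\mathcal M}x_c=0$ for all $c$. Choose $g>0$ with a unique minimiser $x^*$, and choose $a$ with $x_a^*>0$. For small $\mu$, the loss $\langle g,x\rangle+\frac\mu2\|x-x^*\|^2$ has a positive gradient on $\mathcal M$. Whenever $a$ is the only sampled coordinate, the answer has $u_a=0$. By compactness, $\langle g,u-x^*\rangle$ is then bounded away from zero. It is non-negative in all other rounds, so $R_T(x^*)$ is linear.

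## 6 Worked examples

The following examples are exact calculations and take the place of simulations.

*Norm balls.* For the unit $\ell_1$ ball, $-\sigma_p(g)=\sum_kp(1-p)^{k-1}|g|_{(k)}$, where $|g|_{(1)}\ge|g|_{(2)}\ge\cdots$ are the sorted magnitudes. Hence

$$\mathcal K=\Big\{x:\ \sum_{j\le k}|x|_{(j)}\le1-(1-p)^k\ \text{ for }k=1,\dots,d\Big\}.$$

Masking thus adds a constraint that excludes concentrated solutions. For the unit Euclidean ball, $\mathcal K\subseteq[-p,p]^d$. With $p=\frac12$, the fixed loss $\frac12\|x-\frac34e_1\|^2$ gives regret at least $T/32$, although its minimiser is interior. For $d\ge2$, adding a second agent with the same losses and its own mask makes the algorithm exploitable on both balls.

*Two experts.* Let $\mathcal M=\operatorname{conv}\{e_1,e_2\}\subset\mathbb R^2$. Almost everywhere and up to a constant,

$$w(g)=p(1-p)\big(\mathbf 1\{g_2>0\},\ \mathbf 1\{g_1>0\}\big).$$

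The clockwise integral of $V$ around $[1,2]\times[-\varepsilon,\varepsilon]$ is $p(1-p)$, and the perimeter is $2+4\varepsilon$. Traverse this loop many times at unit speed in (6), with $\lambda=\infty$. This forces a regret per round arbitrarily close to $p(1-p)/2$ against both experts, with $L$ arbitrarily close to one.

*Standard Frank-Wolfe domains.* The probability simplex, the Birkhoff polytope and the spectrahedron are flat. An ellipsoid that is not axis-aligned is tie-free and not locally anti-blocking. On all these sets, the algorithm is exploitable at every sampling rate.

The nuclear-norm ball of matrices with at least two rows and columns is not locally anti-blocking either. By symmetry and convexity, its anchor could be taken to be $0$. However, deleting one entry of the $2\times2$ all-ones matrix raises its nuclear norm from $2$ to $\sqrt5$. Theorem 2 therefore applies.

*Fixed losses can hide exploitability.* Let $\mathcal M=-\mathcal M$, let $u$ be odd, and let all rates be $\frac12$. Then $2G(t)=g+\xi$, where $g=\nabla F_t(x(t))$ and $\xi$ is conditionally symmetric. Conditionally on the past, (4) gives

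$$\mathbb E\langle g,u(g+\xi)\rangle\le\mathbb E\langle g,u(\xi)\rangle=0.$$

So (10) holds with $0$ in place of $y(t)$. If $\gamma_t\to0$, every time-invariant loss then gives $R_T(0)\le o(T)$. On a tilted ellipsoid, for example, the failure (3) therefore requires losses that change over time.

## 7 Conclusion

A shared mask allows learning on locally anti-blocking sets, where it replaces the constraint set by a translate of its mean projection. Independent masks allow learning only on boxes with common losses. In the other cases, the algorithm can be made to lose to every fixed decision.

The analysis assumes exact aggregation and deterministic step sizes, and the constants in the linear lower bounds depend on the set and the parameters of the algorithm. For sets that are neither tie-free nor flat, Theorem 2 leaves at most $d-2$ sampling rates undecided.
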